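\documentclass[pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\def\D{\mathrm{d}}
\def\I{\mathrm{i}}
\def\e{\mathrm{e}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\G{\mathsf{G}}
\def\B{\mathsf{B}}
\def\Z{\mathcal{Z}}
\def\M{\mathcal{M}}
\def\K{\mathcal{K}}
\def\bs{\mathbf{s}}
\def\bz{\mathbf{z}}
\def\be{\mathbf{e}}
\def\one{\mathbf{1}}
\def\zt{z_{\mathrm{tot}}}
\def\re{\mathop{\mathrm{Re}}}

\begin{document}

\title{The Lyapunov spectrum of a honeycomb lattice with power-law random hopping:\\ an exactly solvable case at the band centre}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a nearest-neighbour tight-binding model on the honeycomb lattice, rolled into a helical tube with $N$ channels. Two of the three bonds at each site of one sublattice carry the amplitudes $v$ and $1-v$, where the complex numbers $v$ are independent, with density proportional to $|v|^{2a-2}|1-v|^{2b-2}$. At the band centre we obtain all $N$ Lyapunov exponents, for every $N$: their partial sums are logarithmic derivatives of explicit determinants. We then let $N\to\infty$, for $a\geq b$ and along a one-parameter family of bond dimerisations. The limiting spectrum is given by two series of Bessel functions and has no gap. As a consequence, the localisation length of the tube diverges with $N$ on an explicit interval of dimerisations and stays finite outside it. The density of exponents, which measures the conductivity, jumps at the upper end of this interval and diverges logarithmically at zero dimerisation.
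\end{abstract}

\maketitle

\section{Introduction}

Most of what is known in closed form about Anderson localisation concerns chains. Comtet, Texier and Tourigny \cite{CTT} survey the solvable ones and add a remarkable example: with Cauchy disorder, the whole cumulant generating function of $\ln|\psi|$ is fixed by an equation between Gamma functions. Their work suggests looking for further solvable models among power-law distributions. We follow this suggestion in two dimensions.

A strip or a tube with $N$ channels has a whole spectrum of Lyapunov exponents. The plane is studied through the behaviour of this spectrum as $N\to\infty$ \cite{MK}, almost always numerically. The exact results closest to ours are of three kinds.

\begin{itemize}
\item \textit{Sum rules.} Cauchy site disorder gives the density of states in any dimension \cite{Llo}. By the Thouless formula it also gives the sum of the positive exponents of a strip, but not the individual terms.

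\item \textit{Isotropic channel mixing.} The full spectrum is known for rotation-invariant products \cite{New} and for isotropic chiral wires at the band centre \cite{BMSA,GT}. For the Schr\"odinger equation with matrix white noise, the density of states and the sum of the exponents were recently found \cite{FLD,Fyo}, and Grabsch \cite{Gra} obtained every exponent in the unitary class. In these models the disorder couples each channel to all the others. The limit $N\to\infty$ is a thick wire rather than a plane.

\item \textit{Positive weights.} Products of bidiagonal matrices with Beta-distributed entries, and the related directed polymer, are solvable \cite{LL,BC,TLD}. These models are local and two-dimensional, but their paths do not interfere. The lack of a solvable model with interference is pointed out in \cite{SLO}.
\end{itemize}

To our knowledge, the full Lyapunov spectrum has not previously been computed, at every width, for a two-dimensional lattice Hamiltonian with local disorder and interfering paths. This paper provides an example.

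\subsection{Some physical motivations}

A particle hopping on a bipartite lattice with random complex amplitudes belongs to the chiral unitary class. Gade and Wegner \cite{GW} predicted that, in two dimensions, the band centre of such a system escapes localisation and has a continuously varying conductivity. Numerical and field-theoretical studies indicate that it becomes localised when the bonds are sufficiently dimerised \cite{MDH,KGM}. Our model has both regimes. At the level of Lyapunov exponents, the boundary between them and the conductivity can be calculated.

\subsection{A model on a helical tube}

Fix $N\geq2$ and $a,b,c>0$ with $a+b+c=1$. Let $v_n$, $n\in\mathbb Z$, be independent complex random variables with law proportional to
\begin{equation}\label{law}
|v|^{2a-2}\,|1-v|^{2b-2}\,\D^2v .
\end{equation}
The probability that $|v|>r$ decays as $r^{-2c}$. Every tail index in $(0,2)$ occurs, and $c=1/2$ gives the Cauchy index.

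For each $n$ there is a white site and a black site. Black site $n$ is joined to white sites $n$, $n+1$ and $n+N$. The resulting graph is a honeycomb lattice wound on a helix, with one turn for every $N$ values of $n$. We give these three bonds the amplitudes
\begin{equation}
v_n,\qquad \e^{h/N}(1-v_n),\qquad -\e^{h}/\tau ,
\end{equation}
and the reversed bonds the conjugate amplitudes. Each hexagon then encloses a random flux. The real number $h$ is a dimerisation along the axis. The twist $\tau\in\C\setminus\{0\}$ allows for a further anisotropy and for a flux through the tube.

At zero energy the sublattices decouple. If the wave function on the white sites is written $\e^{-hn/N}\psi_n$, then
\begin{equation}\label{rec}
\psi_{n+N}=\tau\,\big[v_n\psi_n+(1-v_n)\psi_{n+1}\big].
\end{equation}
Let $\Pi_n$ be the product of the first $n$ companion matrices of \eqref{rec}. Let $\gamma_1\geq\dots\geq\gamma_N$ be its Lyapunov exponents \emph{per turn}, that is, $N$ times the exponents per step. The black sites obey the adjoint recurrence, so the exponents of the tube are $\pm(\gamma_j-h)$. Its localisation length, in turns, is
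\begin{equation}
\xi_N(h)=1\big/\min_j|\gamma_j-h| .
\end{equation}

\subsection{Main results}

Put $\Psi(x)=\frac{\D}{\D x}\ln[\Gamma(x)/\Gamma(1-x)]$, so that $\Psi(x)=\Psi(1-x)$, and
\begin{equation}
\beta=\langle\ln|v|\rangle=\tfrac12\big[\Psi(a)-\Psi(a+b)\big].
\end{equation}
Write $\D^\times r=\D^2r/(\pi|r|^2)$. For $\bs\in(0,1)^N$ define
\begin{align}
\rho(\tau;\bs)&=\int_{r_1\cdots r_N=\tau}\ \prod_{x=1}^N|1-r_x|^{2s_x-2}\prod_{x=1}^{N-1}\D^\times r_x ,\label{rho}\\
\Z_k(\tau;\bs)&=(-1)^{k(k-1)/2}\det\Big[(\tau\partial_\tau)^i(\tau^*\partial_{\tau^*})^j\rho(\tau;\bs)\Big]_{i,j=0}^{k-1}.\label{Z}
\end{align}
The Mellin transform of $\rho$ is a product of Gamma functions; see Section~\ref{sec:warm}. Finally, let
\begin{equation}
\bs^\circ=(a,\,a+b,\dots,a+b),\qquad S=a+(N-1)(a+b).
\end{equation}

\begin{theorem}[Every width]\label{thm1}
We have $\gamma_1+\dots+\gamma_N=N(\ln|\tau|+\beta)$. For $1\leq k<N$ and $\tau\neq0,1$, the determinant $\Z_k$ is positive and
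\begin{equation}\label{main}
\gamma_1+\dots+\gamma_k=k\,(\ln|\tau|+\beta)+\frac12\Big(\frac{\partial}{\partial s_2}-\frac{\partial}{\partial s_1}\Big)\ln\Z_k(\tau;\bs)\Big|_{\bs=\bs^\circ}.
\end{equation}
For $\tau=1$, this formula holds as it stands if $k<S$. If $k>S$, it holds with $\Z_k(1;\bs)$ replaced by $\Z_{N-k}(1;\one-\bs)$. The case $k=S$ is determined by continuity in $(a,b)$.
\end{theorem}

For $R>0$ introduce the following series of Macdonald functions:
\begin{align}
\kappa_\pm(R)&=a+b+4R\sum_{n\geq1}(\mp1)^n\,K_1(2\pi nR)\,\sin\big(\pi n(a+b)\big),\label{kpm}\\
\lambda_\pm(R)&=-4\sum_{n\geq1}(\mp1)^n\,K_0(2\pi nR)\,\sin(\pi na)\sin(\pi nb).\label{lpm}
\end{align}
For $a\geq b$ set
\begin{equation}
h_+=\tfrac12\Big[\Psi\big(a+\tfrac c2\big)-\Psi\big(\tfrac c2\big)\Big],\qquad
h_-=\tfrac12\Big[\Psi\big(\tfrac{a-b}2\big)-\Psi\big(\tfrac{a+b}2\big)\Big],
\end{equation}
with $h_-=-\infty$ if $a=b$.

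\begin{theorem}[The two-dimensional limit]\label{thm2}
Let $\tau=1$, $a\geq b$ and $N\to\infty$.
\begin{enumerate}
\item[(i)] As $R$ increases from $0$ to $\infty$, the point $(\kappa_+,\lambda_+)$ goes from $(0,h_+)$ to $(a+b,0)$, and $(\kappa_-,\lambda_-)$ goes from $(1,h_-)$ to $(a+b,0)$. All four functions are strictly monotone, and
\begin{equation}
k/N\to\kappa_\pm(R)\quad\Longrightarrow\quad\gamma_k\to\lambda_\pm(R).
\end{equation}
Moreover $\gamma_1\to h_+$ and $\gamma_N\to h_-$.
\item[(ii)] The empirical distribution of the $\gamma_j$ converges weakly. Its limit has a density $\varrho$, which is positive throughout $(h_-,h_+)$ and zero outside. It satisfies
\begin{equation}\label{dens}
\lim_{h\uparrow h_+}\varrho(h)=\frac{4\,\Psi'(c/2)}{\Psi''(a+c/2)-\Psi''(c/2)}>0,\qquad
\varrho(h)\underset{h\to0}{\sim}\frac{\sin\pi c}{2\pi\sin\pi a\,\sin\pi b}\,\ln\frac1{|h|}.
\end{equation}
\item[(iii)] For every real $h$, $1/\xi_N(h)$ tends to the distance from $h$ to $[h_-,h_+]$.
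\end{enumerate}
\end{theorem}

Three comments may help in reading these statements.
\begin{itemize}
\item Exchanging $a$ and $b$ reflects the planar lattice, so the condition $a\geq b$ only selects the handedness of the helix.

\item For $a=b=c=1/3$, the critical dimerisation is $\e^{h_+}=3\sqrt3$. For the Cauchy index, with $a=b=1/4$, it is $\e^{h_+}=2$.

\item Let $\e^{x_j}$ be the singular values of $\Pi_{NL}$. The usual expression for the conductance of $L$ turns of a chiral wire is $g=\sum_j\cosh^{-2}(x_j-hL)$ \cite{BMSA}. Since $x_j/L\to\gamma_j$ and $L\cosh^{-2}(Lx)\to2\delta(x)$, part (ii) gives $(L/N)\,g\to2\varrho(h)$ weakly in $h$, when $L\to\infty$ and then $N\to\infty$. It is in this sense that $2\varrho$ is the conductivity.
\end{itemize}

\subsection{Outline}

Section~\ref{sec:inv} finds an explicit invariant measure for the action of \eqref{rec} on $k$-dimensional spaces of solutions. It reduces Theorem~\ref{thm1} to the calculation of the mass of that measure. Section~\ref{sec:warm} treats $k=1$ and Section~\ref{sec:det} treats every $k$. Section~\ref{sec:end} completes the proof of Theorem~\ref{thm1}, and Section~\ref{sec:limit} proves Theorem~\ref{thm2}.

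Several ingredients have antecedents. The law \eqref{law} is the complex counterpart of the weights of \cite{LL,BC}. Lemma~\ref{swap} rests on the star--triangle relation of the $\mathrm{SL}(2,\C)$ spin chain \cite{DKM}. Determinants of the form \eqref{Z} were obtained for two-dimensional fishnet Feynman integrals in \cite{DKO}, by separation of variables. The coordinates of Section~\ref{sec:rect} resemble the rectangle coordinates of \cite{MR}. The kernel of Section~\ref{sec:invert} is modelled on the dual Baxter operator of the Toda chain \cite{GLO}. The identities that we need from these sources are proved below.

\section{The Lyapunov exponents in terms of an invariant measure}\label{sec:inv}

\subsection{The Gamma function of the complex field}

We recall some standard formulae \cite{GGR,DKM}. Let $\mathcal L$ be the set of points $\zeta=\ell/2+\I\nu$ with $\ell\in\mathbb Z$ and $\nu\in\mathbb R$. An \emph{exponent} is a pair
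\[
(z,z')=(\sigma+\zeta,\ \sigma-\zeta^*),\qquad \sigma\in\mathbb R,\quad\zeta\in\mathcal L,
\]
denoted simply by $z$. We call $\sigma$ its \emph{abscissa} and put $[r]^z=r^z(r^*)^{z'}=|r|^{2\sigma+2\I\nu}\e^{\I\ell\arg r}$. A number $s$ stands for the pair $(s,s)$. We also write $\epsilon=(1,0)$ and $\epsilon'=(0,1)$. The Mellin transform and its inverse are
\[
\hat f(z)=\int f(r)[r]^z\,\D^\times r,\qquad f(r)=\int_\sigma\mathcal Dz\,\hat f(z)[r]^{-z},\qquad \int_\sigma\mathcal Dz=\sum_{\ell}\int\frac{\D\nu}{2\pi}.
\]
The function $\G(z)=\Gamma(z)/\Gamma(1-z')$ obeys
\begin{equation}\label{shift}
\G(z+\epsilon)=z\,\G(z),\qquad \G(z+\epsilon')=-z'\,\G(z),\qquad \G(z)\G(1-z)=(-1)^\ell .
\end{equation}
Its poles are the pairs of non-positive integers. For bounded $\sigma$ and large $|\zeta|$, its modulus is comparable to $|\zeta|^{2\sigma-1}$.

If the abscissae of $z$ and $w$ are positive, with sum less than $1$, then
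\begin{equation}\label{beta}
\B(z,w):=\int[r]^{z-1}[1-r]^{w-1}\frac{\D^2r}{\pi}=\frac{\G(z)\G(w)}{\G(z+w)} .
\end{equation}
For $0<\sigma<1$, in the sense of tempered distributions,
\begin{equation}\label{tate}
\int[u]^z\,\e^{(ux)^*-ux}\,\D^\times u=\G(z)\,[x]^{-z}.
\end{equation}

\subsection{Formulation in terms of random polygons}

Fix $1\leq k<N$ and put $m=N-k$. The values of $k$ independent solutions of \eqref{rec} at $N$ consecutive sites form row vectors $Z_1,\dots,Z_N\in\C^k$. Modulo $\mathrm{GL}(k,\C)$, they define a point of the Grassmannian. Extend them to a twisted polygon by $Z_{x+N}=\tau Z_x$.

One step of \eqref{rec} consists of two operations. First, $Z_1$ slides along a side:
\begin{equation}\label{slide}
Z_1\ \longrightarrow\ vZ_1+(1-v)Z_2 .
\end{equation}
Then every index is lowered by one. Define
\begin{equation}
P_x=\det(Z_{x-k+1},\dots,Z_x),\qquad D_x=\det\big((Z_{x-k},1),\dots,(Z_x,1)\big),\qquad \Theta_x=D_x/P_{x-1}.
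\end{equation}
We have $\Theta_{x+N}=\Theta_x$. Up to sign, $\Theta_x$ is one minus the sum of the coordinates of $Z_x$ in the basis $Z_{x-k},\dots,Z_{x-1}$.

The measure $\prod_{x=1}^N|P_x|^{-2}\D^{2k}Z_x$ is invariant under $\mathrm{GL}(k,\C)$ and under the shift of indices. It therefore induces a shift-invariant measure $\Omega$ on the Grassmannian. We normalise it in the chart where $Z_{1-k},\dots,Z_0$ are the standard basis vectors $\be_1,\dots,\be_k$, and we define
\begin{equation}\label{mu}
\Omega=|\tau|^{k(k-1)}\prod_{x=0}^{N-1}|P_x|^{-2}\prod_{i=1}^m\frac{\D^{2k}Z_i}{\pi^k},\qquad
\mu_\bs=\prod_{x=1}^N|\Theta_x|^{2s_x-2}\ \Omega .
\end{equation}
Let $\M_k(\tau;\bs)\in(0,\infty]$ be the mass of $\mu_\bs$. By H\"older's inequality, $\ln\M_k$ is convex in $\bs$.

\subsection{The invariant measure}

\begin{lemma}\label{swap}
Suppose $s_1=a$ and $s_2=a+b$. The random move \eqref{slide} carries $\mu_\bs$ to the measure with $s_1$ and $s_2$ exchanged. Hence $\mu_{\bs^\circ}$ is invariant under a full step, and $\M_k$ is a symmetric function on $(0,1)^N$.
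\end{lemma}

\begin{proof}
Write $Z_1=Z_2+t\,\mathbf n$, where the first coordinate of $\mathbf n$ is $1$. The Jacobian is $|t|^{2k-2}$. The move replaces $t$ by $\tilde t=vt$ and fixes the other variables.

The determinants $D_2,\dots,D_{k+1}$ and $P_2,\dots,P_k$ are proportional to $t$. The determinants $D_1$ and $P_1$ are affine in $t$, and the others do not depend on it. Put $\hat D=D_2/t$. The part of the density of $\mu_\bs$ that involves $t$, $s_1$ or $s_2$ is then
\begin{equation}\label{part}
|t|^{2s_2-2}\,|D_1(t)|^{2s_1-2}\,|P_1(t)|^{-2s_2}\,|\hat D|^{2s_2}\,|P_0|^{-2s_1}.
\end{equation}
The transition density from $t$ to $\tilde t$ is $|\tilde t|^{2a-2}|t-\tilde t|^{2b-2}|t|^{2c}/[\pi\B(a,b)]$. Its power of $|t|$ cancels that in \eqref{part}.

Let $\mathcal W$ be the Wronskian of $D_1$ and $P_1$. The substitution $r=D_1(t)P_1(\tilde t)/[P_1(t)D_1(\tilde t)]$ in \eqref{beta} gives
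\[
\int|t-\tilde t|^{2b-2}|D_1(t)|^{2a-2}|P_1(t)|^{2c-2}\frac{\D^2t}{\pi}
=\B(a,b)\,|D_1(\tilde t)|^{-2c}\,|P_1(\tilde t)|^{-2a}\,|\mathcal W|^{-2b}.
\]
To find $\mathcal W$, lift each $Z_x$ to $(Z_x,1)$, the origin $O$ to $(0,1)$, and $\mathbf n$ to $(\mathbf n,0)$. Let $\{\cdot,\cdot\}$ denote the determinant of two such vectors together with $Z_{2-k},\dots,Z_0$. Up to sign, $D_1=\{Z_{1-k},Z_1\}$ and $P_1=\{O,Z_1\}$. The three-term Pl\"ucker relation gives
\[
\mathcal W=\pm\{Z_{1-k},O\}\{Z_2,\mathbf n\}=\pm P_0\hat D .
\]
The integration over $t$ thus produces \eqref{part} at $\tilde t$, with $s_1$ and $s_2$ exchanged.

Lowering the indices restores $\bs^\circ$. Every pair $s_1<s_2$ in $(0,1)$ has the form $(a,a+b)$, and a Markov kernel preserves mass. So $\M_k$ is invariant under this transposition as well as under cyclic shifts, and these generate all permutations.
\end{proof}

\subsection{The growth rate of volumes}

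\begin{lemma}\label{furst}
If $\M_k(\tau;\bs)$ is finite for all $\bs$ near $\bs^\circ$, then \eqref{main} holds with $\M_k$ in place of $\Z_k$.
\end{lemma}

\begin{proof}
Start the polygon from the normalised measure $\mu_{\bs^\circ}$, independently of the disorder. By assumption $\ln|\Theta_x|$ is integrable, with mean $\frac12\partial_{s_x}\ln\M_k$.

Let $Q=P_1\cdots P_N$. The move \eqref{slide} multiplies $P_2,\dots,P_k$ and $D_2$ by $v$, and changes $P_1$ into some $\tilde P_1$. After the shift, $\Theta_1^{\rm new}=vD_2/\tilde P_1$. Therefore
\begin{equation}\label{cocycle}
\frac{Q^{\rm new}}{Q}=\tau^kv^{k-1}\frac{\tilde P_1}{P_1}=\tau^kv^k\,\frac{\Theta_2}{\Theta_1^{\rm new}} .
\end{equation}
By the ergodic theorem, $n^{-1}\ln|Q|$ converges as the number $n$ of steps grows. By \eqref{cocycle}, the mean of its limit is the asserted right-hand side.

Let $\mathcal V$ be the norm of the exterior product of the $k$ solutions. The ratio $|Q|/\mathcal V^N$ is a stationary sequence with values in $(0,\infty)$. Hence $n^{-1}\ln|Q|$ and $(N/n)\ln\mathcal V$ have the same limit. By Oseledets' theorem, this limit is $\gamma_1+\dots+\gamma_k$, unless the initial point lies in a proper subvariety that depends on the disorder. Such a subvariety has measure zero.
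\end{proof}

\section{Warm-up: the largest exponent}\label{sec:warm}

For $k=1$, put $r_x=Z_x/Z_{x-1}$. Then $|\Theta_x|=|1-r_x|$ and $r_1\cdots r_N=\tau$, so that $\M_1=\rho=\Z_1$.

The function $\rho$ is the multiplicative convolution of the functions $|1-r|^{2s_x-2}$. After multiplication by $|r|^{2\sigma}$, with $0<\sigma<1-\max s_x$, each of them is integrable for $\D^\times r$. By \eqref{beta},
\begin{equation}
\hat\rho(z)=\prod_{x=1}^N\B(z,s_x).
\end{equation}
Each weighted factor is the sum of a part supported arbitrarily near $1$ and a smooth part whose derivatives in $\ln r$ are bounded and integrable. It follows that $\rho$ is smooth for $\tau\neq0,1$. For the same reason, it and its derivatives are holomorphic in $\bs$ for $0<\re s_x<1$.

As a check, take $N=2$ and $\tau=1$. Constants solve \eqref{rec}, and $\psi_{n+2}-\psi_{n+1}=-v_n(\psi_{n+1}-\psi_n)$. The exponents are therefore $0$ and $2\beta$, and $\beta>0$ exactly when $S>1$. In that case \eqref{beta} gives $\rho(1;\bs)=\G(s_1+s_2-1)/[\G(s_1)\G(s_2)]$, and \eqref{main} returns $\gamma_1=2\beta$.

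\section{Beyond the largest exponent: the mass as a determinant}\label{sec:det}

This section proves the following statement.

\begin{proposition}\label{mass}
For almost every $\tau$, we have $\M_k(\tau;\bs)=\Z_k(\tau;\bs)$ for all $\bs\in(0,1)^N$.
\end{proposition}

\subsection{Coordinates on a rectangle}\label{sec:rect}

Take complex variables $r_{ij}$, with $1\leq i\leq m$ and $1\leq j\leq k$, and set
\begin{equation}\label{array}
Z_{0,j}=\be_j,\qquad Z_{i,0}=0,\qquad Z_{i,j}=r_{ij}Z_{i-1,j}+(1-r_{ij})Z_{i,j-1},\qquad Z_i=Z_{i,k}.
\end{equation}
The matrix with rows $Z_{i,1},\dots,Z_{i,k}$ is $M_i=M^{(i)}\cdots M^{(1)}$. Each factor is lower triangular:
\begin{equation}\label{column}
M^{(i)}_{lj}=r_{ij}\prod_{j<n\leq l}(1-r_{in}),\qquad j\leq l .
\end{equation}
Given $M_{i-1}$, the map $(r_{ij})_j\mapsto Z_i$ is birational, with Jacobian $\det M_{i-1}\prod_j(1-r_{ij})^{j-1}$. So the $r_{ij}$ are coordinates on the chart used in \eqref{mu}, up to a null set. Write $M=M_m$ and $y=M\one$.

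Solving \eqref{array} for $Z_{i-1,j}$ shows, by induction on $i$, that the matrix with rows $Z_{i-k+1},\dots,Z_i$ is $U_iM_i$. Here $U_i$ is upper triangular, and each of its rows sums to $1$. Its diagonal entries satisfy
\[
u_{0,j}=u_{i,k}=1,\qquad u_{i,j-1}=-u_{i-1,j}\,(1-r_{ij})/r_{ij}.
\]
Recall that $Z_{m+j}=\tau\be_j$. Up to signs, we obtain
\[
P_i=\det U_i\,\det M_i,\qquad P_{m+j}=\tau^j\prod_{l>j}u_{m,l}M_{ll},\qquad
\Theta_i=\prod_{j}(1-r_{ij}),\qquad \Theta_{m+j}=\frac{\tau-y_j}{M_{jj}} .
\]
For the last two formulae, note that a change of basis with unit row sums preserves the sum of the coordinates of a vector. We may therefore expand $Z_i$ in the rows of $M_{i-1}$, and $\tau\be_j$ in $\tau\be_1,\dots,\tau\be_{j-1},Z_{m,j},\dots,Z_{m,k}$.

In the product $P_0\cdots P_{N-1}$, the $u$'s contribute each factor $(1-r_{ij})/r_{ij}$ exactly $j-1$ times. The factors $P_m,\dots,P_{N-1}$ contribute $M_{jj}=\prod_ir_{ij}$ exactly $j$ times. Thus
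\[
P_0\cdots P_{N-1}=\pm\,\tau^{k(k-1)/2}\prod_{i=0}^{m-1}\det M_i\ \prod_{i,j}r_{ij}(1-r_{ij})^{j-1}.
\]
Most of this cancels against the Jacobian. With $\alpha_j=1-s_{m+j}$, we find
\begin{equation}\label{rect}
\M_k(\tau;\bs)=\int\prod_{j=1}^k|\tau-y_j|^{-2\alpha_j}\ \prod_{i,j}|r_{ij}|^{2\alpha_j-2}|1-r_{ij}|^{2s_i-2}\frac{\D^2r_{ij}}{\pi}.
\end{equation}

\subsection{A contiguity relation}

Until Section~\ref{sec:cont} we assume that $s_1,\dots,s_m<1/4$, and that the $\alpha_j$ are distinct and less than $1/(4k)$. Put $A=\sum_j\alpha_j<1/4$, and fix $0<\sigma<\min_j\alpha_j$.

Introduce complex variables $t_1,\dots,t_k$ with $\sum_jt_j=1$, and put $X=\sum_jt_jy_j$. For exponents $\bz=(z_1,\dots,z_k)$ with sum $\zt$, let $\E_\bz$ denote integration against the unnormalised complex measure
\begin{equation}\label{Ez}
\prod_{i,j}[r_{ij}]^{z_j-1}|1-r_{ij}|^{2s_i-2}\frac{\D^2r_{ij}}{\pi}\ \prod_{j=1}^k[t_j]^{z_j-1}\prod_{j=1}^{k-1}\frac{\D^2t_j}{\pi}.
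\end{equation}
Its total variation depends only on the abscissae. It is finite when they are positive with sum at most $3/4$. Repeated use of \eqref{beta} gives
\begin{equation}\label{E1}
\E_\bz[1]=\frac{1}{\G(\zt)}\prod_{j=1}^k\G(z_j)\prod_{i=1}^m\B(z_j,s_i).
\end{equation}
The projective change of variables $t_j\mapsto t_j(\tau-y_j)/(\tau-X)$ turns \eqref{rect} into
\begin{equation}\label{MK}
\M_k(\tau;\bs)=\frac{\G(A)}{\prod_j\G(\alpha_j)}\ \E_{\boldsymbol\alpha}\big[\,|\tau-X|^{-2A}\big].
\end{equation}
It remains to find the distribution of $X$.

\begin{lemma}\label{contig}
Let the $z_j$ be distinct, with abscissa $\sigma$, and let $f\in C_c^\infty(\C)$. Then
\begin{equation}\label{ward}
\E_\bz[Xf(X)]=\sum_{j=1}^kC_j(\bz)\,\E_{\bz+\epsilon_j}[f(X)],\qquad C_j(\bz)=\frac{z_j^{k-1}}{\prod_{l\neq j}(z_j-z_l)},
\end{equation}
where $\epsilon_j$ adds $\epsilon$ to $z_j$. The same relation holds for the factor $X^*$, with $z_j'$ and $\epsilon_j'$ in place of $z_j$ and $\epsilon_j$.
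\end{lemma}

\begin{proof}
Define lower triangular matrices by $J_{lj}=z_j$ and $M^{(m+1)}_{lj}=t_j$ for $j\leq l$. Put $\hat M=M^{(m+1)}M$, so that $X=\be_k\hat M\one$.

For a row $q$ and a column $x$, let $T(q,x)$ be the strictly lower triangular matrix with entries $T_{lj}=q_j(x_j-x_l)$. For each $i\leq m+1$, Appendix~\ref{app:vf} constructs a matrix $\Xi^{(i)}$ of holomorphic vector fields in the variables of $M^{(i)}$, such that
\begin{align}
\operatorname{div}\Xi^{(i)}&=JM^{(i)}-M^{(i)}J,\label{vf1}\\
\Xi^{(i)}\big(qM^{(i)}x\big)&=T\big(q,M^{(i)}x\big)\,M^{(i)}-M^{(i)}\,T\big(qM^{(i)},x\big).\label{vf2}
\end{align}
The divergence is taken entry by entry, with respect to \eqref{Ez}. Form the matrix of vector fields
\[
\hat\Xi=\sum_{i=1}^{m+1}M^{(m+1)}\cdots M^{(i+1)}\ \Xi^{(i)}\ M^{(i-1)}\cdots M^{(1)} .
\]
By \eqref{vf1}, $\operatorname{div}\hat\Xi=J\hat M-\hat MJ$. By \eqref{vf2}, $\hat\Xi X$ telescopes to $T(\be_k,\hat M\one)\hat M-\hat MT(\be_k\hat M,\one)$, and both of these terms vanish.

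Integration by parts, justified in Appendix~\ref{app:vf}, now shows that $\E_\bz[\hat Mf(X)]$ commutes with $J$. Since $J$ has simple spectrum, this matrix is a polynomial in $J$. Its $j$th diagonal entry is $\E_{\bz+\epsilon_j}[f(X)]$. Finally, $\be_kJ^n\one$ is the complete symmetric polynomial of degree $n$ in the $z_j$, which equals $\sum_jC_j(\bz)z_j^n$. This proves \eqref{ward}. The conjugate vector fields give the second relation.
\end{proof}

\subsection{Solution of the contiguity relation}\label{sec:invert}

Put $W(\bz)=\prod_{i<j}(z_i-z_j)(z_j'-z_i')$. When the abscissae are equal, $W=\prod_{i<j}|\zeta_i-\zeta_j|^2$. Define
\begin{equation}
\K(\bz)=W(\bz)\prod_{l=1}^k\frac{\G(z_l)^{k-1}}{\prod_{n=1}^k\G(z_l+1-\alpha_n)},\qquad
\K_j(\bz)=\K(\bz)\,\frac{\prod_n(z_j-\alpha_n)}{\prod_{l\neq j}(z_j-z_l)} .
\end{equation}
From \eqref{shift} and Lagrange interpolation,
\begin{equation}\label{Kshift}
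\K(\bz-\epsilon_j)\,C_j(\bz-\epsilon_j)=\K_j(\bz),\qquad \sum_j\K_j(\bz)=(\zt-A)\,\K(\bz).
\end{equation}
For $\varphi\in C_c^\infty(\C\setminus\{0\})$ and bounded $f$, set
\begin{equation}\label{H}
\mathcal H(\varphi,f)=\frac1{k!}\int_\sigma\prod_l\mathcal Dz_l\ \K(\bz)\,\hat\varphi(\zt-A)\,\E_\bz[f(X)].
\end{equation}
We regard $\mathcal H$ as a distribution $\mathcal H(u,x)$, tested against $\varphi(u)\D^\times u$ and $f(x)$.

\paragraph*{Convergence.}
Let $w_1\geq\dots\geq w_k$ be the numbers $1+|\zeta_l|$ in decreasing order. The polynomial factors in $\K$ and $\K_j$ are $O\big(w_1\prod_lw_l^{2(k-l)}\big)$. For bounded positive abscissae, and away from poles, the Gamma factors are $O\big(\prod_lw_l^{1-2k+2A}\big)$. Hence
\[
|\K|+|\K_j|=O\Big(w_1^{2A}\prod_{l\geq2}w_l^{2A-3}\Big).
\]
Now $w_1=O\big(w_2(1+|\sum_l\zeta_l|)\big)$, the function $\hat\varphi$ decays rapidly, and $4A-3<-2$. So \eqref{H} and all the shifted integrals below converge absolutely. (For $k=1$ the decay of $\hat\varphi$ is enough.)

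\paragraph*{Two differential equations.}
Replace $f(x)$ by $xf(x)$ and insert \eqref{ward}. In the $j$th term, take $z_j+\epsilon$ as the new variable. By \eqref{Kshift}, the integrand becomes
\[
\K_j(\bz)\,\hat\varphi(\zt-\epsilon-A)\,\E_\bz[f(X)],
\]
with $z_j$ at abscissa $\sigma+1/2$. We may move it back to $\sigma$. Indeed,
\[
(z_j-\alpha_n)/\G(z_j+1-\alpha_n)=\pm\,\G(\alpha_n-z_j+\epsilon),
\]
and the argument on the right keeps a positive abscissa, so no pole is crossed. Summing over $j$ gives $x\mathcal H=\partial_u\mathcal H$.

The conjugate calculation picks up $2k-1$ minus signs from \eqref{shift}, and gives $x^*\mathcal H=-\partial_{u^*}\mathcal H$. Since the punctured plane is connected,
\[
\mathcal H(u,x)=\e^{ux-(ux)^*}\,\mathcal H_0(x)
\]
for some distribution $\mathcal H_0$.

\paragraph*{The limit $u\to0$.}
Replace $\varphi(u)$ by $\varphi(u/\eta)$, with $\eta>0$. This inserts the factor $[\eta]^{\zt-A}$ in \eqref{H}. Move each variable to abscissa $1/(4k)$. The only poles crossed are at $z_l=z_l'=\alpha_n$, and $W$ prevents two variables from using the same pole.

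In any term where an integration remains, $\zt-A$ has positive abscissa. Such a term vanishes as $\eta\to0$. The $k!$ full residues are evaluated with $\G(x)\G(-x)=-1/x^2$, and they identify $\mathcal H_0$. We obtain
\begin{equation}\label{Hsol}
\mathcal H(\varphi,f)=\prod_n\G(\alpha_n)^{k-1}\ \overline\E_{\boldsymbol\alpha}\Big[f(X)\int\varphi(u)\,\e^{uX-(uX)^*}\,\D^\times u\Big],
\end{equation}
where the bar denotes the average over permutations of $\boldsymbol\alpha$.

\paragraph*{Choice of test functions.}
By dominated convergence, \eqref{Hsol} holds for $f=1$. It also holds for $\varphi=|u|^{2A}\chi(u)$, with $\chi$ a Schwartz function on $\C$. To see this, cut off smoothly in $\ln|u|$, and note that $|u|^{2k\sigma}\chi$ and all its derivatives in $\ln u$ are integrable for $\D^\times u$.

Given $\phi\in C_c^\infty(\C\setminus\{0,1\})$, choose $\chi(u)=\int\phi(\tau)\,\e^{(u\tau)^*-u\tau}\,\D^\times\tau$. Formula \eqref{tate} gives
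\[
\hat\varphi(\zt-A)=\G(\zt)\,\hat\phi(-\zt),\qquad
\int\varphi(u)\,\e^{uX-(uX)^*}\D^\times u=\G(A)\int\phi(\tau)\,|\tau-X|^{-2A}\,\D^\times\tau .
\]
Insert \eqref{E1} on the left of \eqref{Hsol} and \eqref{MK} on the right. The average over permutations has no effect, by Lemma~\ref{swap}. After division by $\prod_n\G(\alpha_n)^k$, the result is
\begin{equation}\label{smear}
\int\phi\,\M_k\,\D^\times\tau=\frac1{k!}\int_\sigma\prod_l\mathcal Dz_l\ \hat\phi(-\zt)\,W(\bz)\prod_l\hat\rho(z_l).
\end{equation}

The right-hand side equals $\int\phi\,\Z_k\,\D^\times\tau$. Indeed, multiply $\hat\rho$ by $\e^{-\eta|\zeta|^2}$. Expanding the two Vandermonde determinants in $W$ then gives \eqref{Z} for a heat-kernel regularisation of $\rho$. As $\eta\to0$, that regularisation converges to $\rho$ with all its derivatives on the support of $\phi$.

\subsection{Removing the restrictions on the parameters}\label{sec:cont}

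Let $\phi\geq0$. Along any line in $\bs$-space, $\int\phi\,\M_k\,\D^\times\tau$ is the Laplace transform of a positive measure. By Landau's theorem \cite{Wid}, a finite endpoint of its interval of convergence is a singularity of that transform.

The function $\int\phi\,\Z_k\,\D^\times\tau$ is analytic on $(0,1)^N$, and the two functions agree on an open set. Joining that set to an arbitrary point by a segment, we see that they agree on the whole cube.

So, for almost every $\tau$, the equality $\M_k=\Z_k$ holds at all rational $\bs$. Being convex in $\bs$, the function $\M_k$ is then finite and continuous on the cube. This proves Proposition~\ref{mass}. \qed

\section{Exact expressions for all the exponents}\label{sec:end}

We now complete the proof of Theorem~\ref{thm1}. The formula for the full sum holds because each companion matrix has determinant $\pm\tau v_n$.

\subsection{From almost every twist to every twist}

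Lemma~\ref{furst} and Proposition~\ref{mass} give \eqref{main} for almost every $\tau$. Fatou's lemma, applied to \eqref{rect}, shows that $0<\M_k\leq\Z_k$ wherever $\Z_k$ is continuous in $\tau$. Thus the right-hand side of \eqref{main} is continuous for $\tau\neq0,1$.

The left-hand side is subharmonic in $\tau$, since it is the decreasing limit of $(N/n)\langle\ln\|\wedge^k\Pi_n\|\rangle$ along $n=2^j$. A subharmonic function is the limit of its averages over small discs. Hence \eqref{main} holds for every $\tau\neq0,1$.

We have $|\hat\rho(z)|=O(|\zeta|^{-2\sum s_x})$. If $k<\sum_xs_x$, Mellin inversion shows that the entries of \eqref{Z} and their $\bs$-derivatives are also continuous at $\tau=1$, with
\begin{equation}\label{gas}
\Z_k(1;\bs)=\frac1{k!}\int_\sigma\prod_l\mathcal Dz_l\ \prod_{i<j}|\zeta_i-\zeta_j|^2\prod_{l=1}^k\prod_{x=1}^N\B(z_l,s_x),\qquad 0<\sigma<1-\max s_x .
\end{equation}
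The same argument then proves \eqref{main} at $\tau=1$ for $k<S$. Letting $\tau\to1$ also shows that the logarithm of \eqref{gas} is convex in $\bs$.

\subsection{A symmetry between the two ends of the spectrum}

For $\tau\neq1$, the operator $(\nabla Z)_x=Z_x-Z_{x-1}$ is invertible on twisted sequences, with determinant $1-1/\tau$. Let $\mathcal U$ be a $k$-plane of such sequences. Let $\tilde{\mathcal U}$ be the annihilator of $\nabla\mathcal U$, with the index $x$ reversed. It is an $(N-k)$-plane with the same twist.

A plane and its annihilator have proportional complementary minors. Applying this to $\nabla\mathcal U$ and to $\mathcal U$ identifies $D_x$ with $\tilde P_{-x-1}$, and $P_{x-1}$ with $\tilde D_{-x}$. The two constants of proportionality differ by $\det\nabla$ and by one factor $\tau$, because the periods over which the minors are taken differ by one site. Therefore $|\Theta_x\tilde\Theta_{-x}|=|1-\tau|$.

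Up to a factor depending only on $\tau$, the measure $\prod_x|\Theta_x|^{-2}\Omega$ is the pull-back of $\Omega$ by $\nabla$. Passing to annihilators also preserves $\Omega$ up to such a factor, since it transposes the standard charts. It follows that
\[
\M_k(\tau;\bs)=\mathrm{const}(\tau)\ |1-\tau|^{2\sum_x s_x}\ \M_{N-k}(\tau;\one-\bs).
\]
The prefactor is killed by $\partial_{s_2}-\partial_{s_1}$. So $\Z_{N-k}(\tau;\one-\bs)$ can replace $\Z_k(\tau;\bs)$ in \eqref{main}. When $k>S$, this second form is continuous at $\tau=1$, and the subharmonicity argument applies to it.

\subsection{Continuity in the disorder}\label{sec:equi}

The quantities $N^{-1}(\gamma_1+\dots+\gamma_k)$ are continuous in $(a,b)$, \emph{uniformly in $N$ and $k$}.

Indeed, each variable $v_i$ enters a single row of a single factor of $\Pi_n$. So $\wedge^k\Pi_n$ is affine in $v_i$. Up to an additive constant, the logarithm of its Hilbert--Schmidt norm is either zero or of the form $\frac12\ln(|v_i-w_0|^2+r^2)$. The latter is an average of functions $\ln|v_i-w|$.

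Change the laws of the $v_i$ one at a time, from $(a,b)$ to $(\tilde a,\tilde b)$. The quantity considered changes by at most
\[
\sup_{w\in\C}\big|\langle\ln|v-w|\rangle_{a,b}-\langle\ln|v-w|\rangle_{\tilde a,\tilde b}\big| .
\]
This tends to zero as $(\tilde a,\tilde b)\to(a,b)$. The laws converge in total variation, and $\ln[|v-w|/(1+|w|)]$ has a uniformly bounded second moment. This settles the case $k=S$ and proves Theorem~\ref{thm1}. \qed

\section{The two-dimensional limit}\label{sec:limit}

Let $\tau=1$. We treat the two ends of the spectrum together by putting
\[
(s,p)=(a,\,a+b)\quad\text{for the top},\qquad (s,p)=(1-a,\,c)\quad\text{for the bottom}.
\]
By Theorem~\ref{thm1}, for $k<s+(N-1)p$, the sum of the $k$ largest or the $k$ smallest exponents is
\begin{equation}\label{both}
\Sigma_k=\tfrac k2\big[\Psi(s)-\Psi(p)\big]+\tfrac12(\partial_{s_2}-\partial_{s_1})\ln\Z_k(1;\bs)\big|_{\bs=(s,p,\dots,p)}.
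\end{equation}
We use \eqref{gas} with $\sigma=(1-p)/2$. This requires $s<1-\sigma$, which always holds for the top, and holds for the bottom if $a>b$. The bottom case with $a=b$ is deferred to Section~\ref{sec:final}.

\subsection{A log-gas on parallel lines}

With this choice of $\sigma$, we have $\B(z,p)=\G(p)\,\e^{-V(\zeta)}$, where $V$ is real and even in $\re\zeta$. For $\re\zeta\geq0$,
\begin{equation}\label{V}
V(\zeta)=2\ln\left|\frac{\Gamma(1-\sigma+\zeta)}{\Gamma(\sigma+\zeta)}\right|
=V(0)+2\sum_{n\geq0}\ln\frac{|1+\zeta/(n+\sigma)|}{|1+\zeta/(n+1-\sigma)|}.
\end{equation}
When every $s_x$ equals $p$, formula \eqref{gas} is therefore the partition function of a gas of $k$ charges on $\mathcal L$, in the potential $NV$. Since $V\sim2p\ln|\zeta|$, the gas is confined when $k/N$ has a limit smaller than $p$.

To describe its equilibrium, put
\begin{equation}\label{Phi}
\Phi(x,R)=\int_0^\infty\frac{\e^{-uR^2}}{\sqrt{\pi u}}\Big[\sum_{n\in\mathbb Z}\e^{-u(n+x)^2}-\sqrt{\pi/u}\Big]\D u
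=4\sum_{n\geq1}K_0(2\pi nR)\cos(2\pi nx).
\end{equation}
The second form follows by Poisson summation. Differences of $\Phi$ in $x$ coincide with those of $\sum_{n\in\mathbb Z}[(n+x)^2+R^2]^{-1/2}$. By Jacobi's product formula, the theta series in \eqref{Phi} has a negative $x$-derivative on $(0,1/2)$. Define
\begin{equation}\label{kappa}
\kappa(R)=\sum_{n\geq0}\bigg[\frac{n+1-\sigma}{\sqrt{(n+1-\sigma)^2+R^2}}-\frac{n+\sigma}{\sqrt{(n+\sigma)^2+R^2}}\bigg].
\end{equation}
Then $\kappa(0)=0$, $\kappa(\infty)=p$ and $\kappa'(R)=-R\,\partial_x\Phi(\sigma,R)>0$. Integrating from infinity gives
\begin{equation}\label{kappaB}
\kappa(R)=p-4R\sum_{n\geq1}K_1(2\pi nR)\sin(2\pi n\sigma).
\end{equation}

Following the method of \cite{BR}, we build the equilibrium measure from the arcsine laws $\omega_r$ of the segments $[-\I r,\I r]$.

\begin{lemma}\label{equil}
The measure $\mathfrak m_R=\int_0^R\omega_r\,\D\kappa(r)$ is the unique minimiser of
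\[
\mathcal E_V(\mathfrak m)=\int V\,\D\mathfrak m-\iint\ln|\zeta-\tilde\zeta|\,\D\mathfrak m(\zeta)\,\D\mathfrak m(\tilde\zeta)
\]
among measures of mass $\kappa(R)$ on $\mathcal L$.
\end{lemma}

\begin{proof}
The Green function $\mathcal G_r(\zeta)=\int\ln|1-\zeta/\tilde\zeta|\,\D\omega_r(\tilde\zeta)$ vanishes exactly on $[-\I r,\I r]$, and $0\leq\mathcal G_r(\zeta)\leq|\zeta|/r$.

A Cauchy variable of width $y$ is the projection of an isotropic planar vector whose length exceeds $r$ with probability $y/\sqrt{y^2+r^2}$. Its logarithmic potential therefore gives
\[
\ln|1+\zeta/y|=\int_0^\infty\mathcal G_r(\zeta)\,\frac{y\,r\,\D r}{(y^2+r^2)^{3/2}},\qquad \re\zeta\geq0 .
\]
Insert this in \eqref{V}. The $n$th term is an integral with absolute value of the integrand integrating to $O(n^{-2})$, so we may exchange sum and integral:
\begin{equation}\label{VG}
V(\zeta)-V(0)=2\int_0^\infty\mathcal G_r(\zeta)\,\D\kappa(r).
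\end{equation}
Consequently $V(\zeta)-2\int\ln|\zeta-\tilde\zeta|\,\D\mathfrak m_R(\tilde\zeta)$ is a constant plus $2\int_R^\infty\mathcal G_r(\zeta)\,\D\kappa(r)$. The last term is non-negative and vanishes on the support of $\mathfrak m_R$. These variational conditions characterise the minimiser \cite{ST}.
\end{proof}

Suppose from now on that $k/N\to\kappa(R)$, with $0<R<\infty$. Appendix~\ref{app:gas} deduces the following bound. If $F$ is continuous on $\mathcal L$ and $F=O(\ln(2+|\zeta|))$, then
\begin{equation}\label{lln}
\limsup_{N\to\infty}\frac1N\ln\Big\langle\exp\sum_{l=1}^kF(\zeta_l)\Big\rangle_{\rm gas}\leq\int F\,\D\mathfrak m_R .
\end{equation}

\subsection{Derivatives of the partition function}

When $s_1\neq p$, the integrand of \eqref{gas} is complex, and cancellations must be excluded. Define
\[
f_N(s_1,s_2)=\frac1N\ln\left|\frac{\Z_k(1;s_1,s_2,p,\dots,p)}{\Z_k(1;p,\dots,p)}\right|,\qquad
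f(w)=\int\ln\frac{\B(\sigma+\zeta,w)}{\B(\sigma+\zeta,p)}\,\D\mathfrak m_R(\zeta).
\]
The arguments range over the strip $0<\re w<1-\sigma$. There $f$ is holomorphic, with the branch fixed by $f(p)=0$. It is real on the real axis.

Bound the integrand of \eqref{gas} by its modulus and apply \eqref{lln}. This shows that the $f_N$ are locally uniformly bounded above, and that
\begin{equation}\label{upper}
\limsup_{N\to\infty} f_N(s_1,s_2)\leq\re\big[f(s_1)+f(s_2)\big].
\end{equation}

We claim that $f_N(\cdot,p)\to f$ on the real interval $(0,1-\sigma)$. These functions are convex there, locally bounded above, and zero at $p$. So every subsequence has a locally uniformly convergent subsequence, whose limit is at most $f$.

Suppose such a limit were smaller than $f$ on a closed interval $I$. The function $f_N(\cdot,p)-\re f$ is subharmonic in the strip. Take a relatively compact subdomain containing $p$ and $I$, and slit it along $I$. The value at $p$ is at most the harmonic average over the boundary, in which $I$ has positive weight. By \eqref{upper} and Fatou's lemma, that value would be negative for large $N$. But it is zero. This proves the claim.

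Convexity now gives $\partial_{s_1}f_N(s,p)\to f'(s)$. Next, the convex functions $f_N(s,\cdot)$ lie asymptotically below $f(s)+f(\cdot)$, with equality at $p$. Comparing difference quotients on both sides of $p$ gives $\partial_{s_2}f_N(s,p)\to f'(p)$.

We have $f'(w)=\kappa(R)\Psi(w)-\int\Psi(\sigma+w+\zeta)\,\D\mathfrak m_R$. Expand $\Psi$ in partial fractions and use $\int(y+\zeta)^{-1}\D\omega_r=(y^2+r^2)^{-1/2}$ for $y>0$. Equation \eqref{both} becomes
\begin{equation}\label{limit}
\frac{\Sigma_k}{N}\ \longrightarrow\ \int_0^R\lambda(r)\,\D\kappa(r),\qquad
\lambda(r)=\tfrac12\big[\Phi(\sigma,r)-\Phi(\sigma+s,r)\big].
\end{equation}

\subsection{The limiting spectrum and its edges}\label{sec:final}

Formula \eqref{limit} extends to the bottom case with $a=b$. Let $a-b\downarrow0$ at fixed $a+b$. The left-hand side is controlled by Section~\ref{sec:equi}. On the right, dominated convergence applies, because $\lambda=O(1/r)$ and $\kappa'=O(r)$ near $r=0$.

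The exponents are ordered, so $\Sigma_k$ is concave or convex in $k$. We may therefore differentiate \eqref{limit}: the $k$th exponent from the chosen end tends to $\lambda(R)$.

Substitute the values of $(s,p)$ in \eqref{Phi} and \eqref{kappaB}. For the top, $(\kappa,\lambda)=(\kappa_+,\lambda_+)$. For the bottom, $(1-\kappa,\lambda)=(\kappa_-,\lambda_-)$. In the first case $\sigma+s$ is farther from the integers than $\sigma$ is, and in the second case it is closer. The integral in \eqref{Phi} then shows that $\lambda_+'<0<\lambda_-'$. Also
\[
\lambda(0)=\tfrac12\big[\Psi(\sigma+s)-\Psi(\sigma)\big]=h_\pm,\qquad \lambda(\infty)=0 .
\]

For the extreme exponents, take $k=1$ in \eqref{gas} and \eqref{both}. By \eqref{VG}, $V$ has its only minimum at $\zeta=0$, so the measure $\e^{-(N-2)V}\mathcal Dz$ concentrates there. The remaining factors are continuous, grow at most polynomially, and do not vanish at $0$. Hence $\Sigma_1\to\lambda(0)$. When $a=b$, the limit $\gamma_N\to-\infty$ follows instead from $\lambda_-(0)=-\infty$. This proves part (i) of Theorem~\ref{thm2}.

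The two branches carry the masses $a+b$ and $c$, so they account for the whole spectrum. On each of them the density is $\varrho=|\kappa'/\lambda'|>0$. As $R\to0$ on the top branch,
\[
\kappa'(R)/R\to\Psi'(\sigma),\qquad \lambda'(R)/R\to\tfrac14\big[\Psi''(\sigma)-\Psi''(\sigma+s)\big].
\]
As $R\to\infty$, the terms $n=1$ dominate \eqref{kpm}, \eqref{lpm} and their derivatives. Then
\[
\varrho\sim\frac{R\,\sin\pi c}{\sin\pi a\,\sin\pi b},\qquad \ln|\lambda|\sim-2\pi R .
\]
These limits give \eqref{dens} and prove part (ii).

Finally, the exponents accumulate at every point of $[h_-,h_+]$, and the extreme ones converge to its endpoints. This proves part (iii). \qed

\section{Conclusion}

Power-law disorder leads to a solvable model in two dimensions as well as in one. For the law \eqref{law}, the invariant measure on each Grassmannian is a product of powers of minors. Its mass is a determinant, and this gives every Lyapunov exponent of the tube. In the limit of large width, the disorder opens no gap in the spectrum, and the critical dimerisations and the density of exponents are explicit.

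The results are limited to zero energy and to this family of distributions. The limit $N\to\infty$ is taken at $\tau=1$, after the limit of infinite length. We have not controlled individual spacings between exponents, nor the conductance of a square sample. The logarithmic divergence in \eqref{dens} occurs where the model has a constant zero mode, and we do not claim that it is generic.

Two extensions seem natural. One is the model with real hopping amplitudes. The other is the generalized Lyapunov exponent of the tube, which would be the two-dimensional counterpart of the secular equation of \cite{CTT}.

\appendix

\section{The vector fields of Lemma~\ref{contig}}\label{app:vf}

Fix $i\leq m$ and omit it from the notation, so that $M$ now means $M^{(i)}$. Put
\[
\pi_{jl}=\prod_{j<n\leq l}(1-r_n),\qquad \delta_n=r_n(1-r_n)\,\partial_{r_n}.
\]
Thus $M_{lj}=r_j\pi_{jl}$. Define $\Xi_{lj}=0$ for $l\leq j$, and
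\begin{equation}
\Xi_{lj}=r_j\sum_{j<n\leq l}\pi_{j,n-1}\,\delta_n-(1-\pi_{jl})\,\delta_j\qquad\text{for }l>j .
\end{equation}

\paragraph*{Proof of \eqref{vf1}.}
The coefficient of each $\delta_n$ is independent of $r_n$, and $\operatorname{div}\delta_n=z_n(1-r_n)-s\,r_n$. The terms in $s$ cancel, because $\sum_{j<n\leq l}\pi_{j,n-1}r_n=1-\pi_{jl}$. What remains is
\[
r_j\sum_{j<n\leq l}z_n\pi_{jn}-z_j(1-r_j)(1-\pi_{jl})=(JM-MJ)_{lj}.
\]

\paragraph*{Proof of \eqref{vf2}.}
Put $y=Mx$, $y_0=0$ and $Q_n=\sum_{l\geq n}q_l\pi_{nl}$. Then $(qM)_n=r_nQ_n$, and
\[
\delta_n(qMx)=(1-r_n)\,Q_n\,(y_n-y_{n-1})=r_n\,Q_n\,(x_n-y_n).
\]
Summation by parts, with $q_n\pi_{jn}=\pi_{jn}Q_n-\pi_{j,n+1}Q_{n+1}$, gives
\[
\big(T(q,y)M\big)_{lj}=r_jQ_j(y_j-y_l)+r_j\sum_{j<n\leq l}\pi_{jn}Q_n(y_n-y_{n-1}).
\]
From $y_l=\pi_{jl}y_j+\sum_{j<n\leq l}M_{ln}x_n$ we get
\[
\big(M\,T(qM,x)\big)_{lj}=r_jQ_j\big[y_j-y_l+(1-\pi_{jl})(x_j-y_j)\big].
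\]
The difference of these two expressions is $\Xi_{lj}(qMx)$.

\paragraph*{The last factor.}
For $i=m+1$, take
\[
\Xi_{lj}=\sum_{j<n\leq l}t_jt_n\,(\partial_{t_n}-\partial_{t_j}).
\]
This field is tangent to the hyperplane $\sum_n t_n=1$. Its divergence is $\sum_{j<n\leq l}(t_jz_n-z_jt_n)$, which gives \eqref{vf1}. To obtain \eqref{vf2}, set $r_n=\eta t_n$ in the polynomial identity just proved and extract the coefficient of $\eta^2$.

\paragraph*{Boundary terms.}
All these fields are tangent to the hyperplanes $r_{ij}=0$, $r_{ij}=1$ and $t_j=0$, on which the density \eqref{Ez} is singular. Insert smooth cut-offs in $\ln|r_{ij}/(1-r_{ij})|$, $\ln(1+|r_{ij}|^2)$ and $\ln|t_j|$, with uniformly bounded derivatives.

The action of $\hat\Xi$ on their product is bounded by a sum of moduli of monomials. Each monomial has degree at most one in each $r_{ij}$ and total degree at most one in the $t_j$. Such monomials are integrable, since $\sigma+\frac12+s_i<1$ and $k\sigma+\frac12<1$. The same holds for $\operatorname{div}\hat\Xi$. The factor $f(X)$ produces no term, because $\hat\Xi X=\hat\Xi X^*=0$. Dominated convergence removes the cut-offs.

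\section{Proof of \eqref{lln}}\label{app:gas}

The argument is the standard one for log-gases \cite{Joh}. Let $\mathcal Q_N[U]$ be the partition function with $V$ replaced by $U=V-\eta F$, where $\eta\geq0$ is small. Let $e(U)$ be the minimum of $\mathcal E_U$ at mass $\kappa(R)$.

Since $p>\kappa(R)$, the potential $U$ is confining. Keep a small fraction of it to make the integral converge, and bound the rest of the integrand by its maximum. The convergence of weighted Fekete energies \cite[Chapter~III]{ST} gives, when that fraction tends to zero,
\[
\limsup N^{-2}\ln\mathcal Q_N[U]\leq-e(U).
\]
The measure $\mathfrak m_R$ has a bounded density on $[-\I R,\I R]$, because $\kappa'(r)=O(r)$. Jensen's inequality, with independent points of law $\mathfrak m_R/\kappa(R)$, gives $\liminf N^{-2}\ln\mathcal Q_N[V]\geq-e(V)$.

By H\"older's inequality, the average in \eqref{lln} is at most $(\mathcal Q_N[U]/\mathcal Q_N[V])^{1/(\eta N)}$ once $\eta N\geq1$. So the left-hand side of \eqref{lln} is at most
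\[
\frac{e(V)-e(V-\eta F)}{\eta}\leq\int F\,\D\mathfrak m^\eta ,
\]
where $\mathfrak m^\eta$ minimises $\mathcal E_{V-\eta F}$. For small $\eta$, the growth of the potentials is uniform, so these minimisers are supported in a fixed compact set \cite[Chapter~I]{ST}. By lower semicontinuity and Lemma~\ref{equil}, they converge weakly to $\mathfrak m_R$ as $\eta\to0$. This proves \eqref{lln}.

\end{document}
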